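# The Order of the Universality Error for Sample Block Correlation Matrices with Symmetric Near-Gaussian Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao, Hu, Xu and Zhang showed that the null limit of a linear spectral statistic of a sample block correlation matrix does not involve the fourth cumulants of the data. We determine how far this universality extends, measuring the deviation from the Gaussian model in total variation. There are $N$ samples and $k$ independent blocks. The total dimension is $O(N)$, and each block has size at most a fixed fraction, less than one, of $N$. The independent components have even densities in a small but fixed neighbourhood of the Gaussian density.

Over all statistics invariant under changes of coordinates within the blocks, the error is $O(k/N)$ whatever the block sizes. This order is attained when the block averages of the fourth cumulants stay away from zero, and we find the leading constant for $1\ll k\ll N$. For the joint law of all eigenvalues, the error is $O(\log N/N)$ for every $k$, and $O(1/N)$ when the block sizes are comparable. The latter order is attained when those averages also share a sign and the dimension outside the largest block is of order $N$. Finally, an example with three blocks shows that, for invariant statistics, smoothness and any fixed number of Gaussian moments cannot replace closeness to the Gaussian density.

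## 1. Introduction and main results

### 1.1. Main problem and matrix model

Let $\mathbf y_1,\dots,\mathbf y_k$ be random vectors of dimensions $p_1,\dots,p_k$, and put $p=\sum_tp_t$. We work under the null hypothesis of independence, in the model
$$\mathbf y_t=T_t\mathbf x_t+\mathbf m_t .$$
The invertible matrices $T_t$ and the means $\mathbf m_t$ are unknown. The $p$ coordinates of $(\mathbf x_1,\dots,\mathbf x_k)$ are independent, and $I_t$ is the set of indices of the coordinates of $\mathbf x_t$.

Given $N$ independent samples, let $\widehat Y_t$ be the $p_t\times N$ data matrix of block $t$, with the sample mean subtracted. Set
$$W_t=(\widehat Y_t\widehat Y_t^\top)^{-1/2}\widehat Y_t,\qquad \widehat{\mathcal B}=(W_sW_t^\top)_{s,t=1}^k,\qquad P_t=W_t^\top W_t,\qquad H=\sum_{t=1}^kP_t .$$
The *sample block correlation matrix* $\widehat{\mathcal B}$ has the same nonzero eigenvalues as $H$. The $P_t$ are independent orthogonal projections in the space $\mathcal E=\mathbf 1^\perp\subset\mathbb R^N$, of dimension $n=N-1$. They do not depend on $T_t$ or $\mathbf m_t$. We write $\mathbb P$ for their joint law, and $\mathbb P_0$ for their law under Gaussian data. Under $\mathbb P_0$ each $P_t$ is uniformly distributed.

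Bao, Hu, Xu and Zhang [5] proved a CLT for $\operatorname{Tr}f(H)$, with $f$ analytic, under a $4+\delta$ moment condition. Earlier work treated Schott's statistic for Gaussian data [4] and Wilks' statistic for general data [11]. The limit in [5] is the same under $\mathbb P$ and $\mathbb P_0$, so the fourth cumulants have disappeared. We ask at what order they reappear, and how the answer depends on the partition into blocks.

### 1.2. Invariant statistics and total variation

Replacing $T_t$ by another invertible matrix multiplies $W_t$ on the left by an orthogonal matrix. Call a function of $\widehat{\mathcal B}$ *invariant* if it is unchanged under conjugation by $O(p_1)\times\dots\times O(p_k)$.

The matrix $\widehat{\mathcal B}$ determines the $W_t$ up to a common right factor in $O(\mathcal E)$, and $P_t$ determines $W_t$ up to a left factor in $O(p_t)$. Invariant statistics are therefore exactly the functions of $(P_1,\dots,P_k)$ that are unchanged under simultaneous conjugation by $O(\mathcal E)$.

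**Definition 1.1.** Let $d_{\rm inv}$ be the supremum of $|\mathbb P(A)-\mathbb P_0(A)|$ over invariant events $A$. Let $d_{\rm sp}$ be the same supremum over events determined by the eigenvalues of $\widehat{\mathcal B}$.

Thus $d_{\rm inv}$ and $d_{\rm sp}$ are the largest possible errors in the size of an invariant test and of a spectral test, when the test is calibrated on Gaussian data.

### 1.3. Main results

Fix $\tau\in(0,1)$.

**Assumption 1.2** (Dimensional parameters). We have $k\ge2$, $p\le N/\tau$ and $p_{\max}:=\max_tp_t\le(1-\tau)N$.

**Assumption 1.3** (Matrix entries). Up to scaling, coordinate $a$ has an even density $e^{-U_a}$, where $U_a\in C^2(\mathbb R)$ and
$$\sup_x|U_a''(x)-1|\le\varepsilon:=\varepsilon_0\tau .$$
Here $\varepsilon_0>0$ is a sufficiently small absolute constant.

The number $\varepsilon$ does not depend on $N$, and the densities may differ between coordinates. Let $\kappa_a$ be the fourth cumulant of the standardized coordinate $a$, and let $\bar\kappa_t=p_t^{-1}\sum_{a\in I_t}\kappa_a$. For example, $U_a(x)=x^2/2+\varepsilon\cos x+\text{const}$ gives $\kappa_a=-\varepsilon e^{-1/2}+O(\varepsilon^2)\ne0$.

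The first theorem says that the error for invariant statistics is governed by the number of blocks.

**Theorem 1.4.** *Suppose that Assumptions 1.2 and 1.3 hold.*

*(i) We have $d_{\rm inv}\le Ck/N$, with $C=C(\tau)$.*

*(ii) If $|\bar\kappa_t|\ge\kappa>0$ for all $t$, then $d_{\rm inv}\ge ck/N$ for $N\ge N_0$, where $c>0$ and $N_0$ depend only on $\tau$ and $\kappa$.*

*(iii) If $k\to\infty$ and $k/N\to0$, then*
$$d_{\rm inv}=\sqrt{\frac3{32\pi}}\;\frac1N\sum_{t=1}^k\frac{p_t}{p_t+2}\,\bar\kappa_t^2+o\Big(\frac kN\Big).$$

For the eigenvalues the factor $k$ disappears. Let $\ell$ be the number of intervals $[2^j,2^{j+1})$ that contain a block size. Then $\ell\le1+\log_2N$, and $\ell$ is bounded if the block sizes are comparable or take boundedly many values.

**Theorem 1.5.** *Suppose that Assumptions 1.2 and 1.3 hold.*

*(i) We have $d_{\rm sp}\le C\ell/N$, with $C=C(\tau)$.*

*(ii) Suppose also that $p-p_{\max}\ge\tau N$, and that the $\bar\kappa_t$ have the same sign and satisfy $|\bar\kappa_t|\ge\kappa>0$. Then $d_{\rm sp}\ge c/(\ell N)$ for $N\ge N_0$, where $c>0$ and $N_0$ depend only on $\tau$ and $\kappa$.*

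The last theorem shows that Theorem 1.4(i) fails under the hypotheses of [5] alone.

**Theorem 1.6.** *For every integer $m\ge2$ there is an even, positive, real analytic density, with sub-Gaussian tails and the first $m$ moments of $\mathcal N(0,1)$, that has the following property. If all coordinates have this density, $k=3$ and $p_1=p_2=p_3=\lfloor2N/9\rfloor$, then $d_{\rm inv}\to1$.*

**Remark 1.7.** Suppose that all coordinates have one fixed law satisfying Assumption 1.3, with nonzero fourth cumulant. Under Assumption 1.2, $d_{\rm inv}\to0$ if and only if $k=o(N)$. For $k$ equal blocks and $p\asymp N$,
$$d_{\rm inv}\asymp k/N,\qquad d_{\rm sp}\asymp1/N .$$
This covers the whole range from canonical correlations ($k=2$) to Pearson's correlation matrix ($k=p$). Such a law has all moments, so the lower bounds limit any quantitative strengthening of [5] in these two distances.

**Remark 1.8.** The universality results in the literature for these models concern particular statistics. Besides [5], they include the extreme eigenvalues for $k=p$ [20] and for $k=2$ [22]. For $k=p$, the tail threshold for linear statistics was found in [18]; see also [9].

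The closest result in total variation that we cite is that of Bubeck and Ganguly [8]. They compare Wishart matrices with log-concave entries to a Gaussian ensemble when $N$ is much larger than $p^3$. Our theorems allow $p\asymp N$ and match no fourth moment. For Wigner matrices, by contrast, the fourth moment moves individual eigenvalues on the scale of their spacing [21].

**Remark 1.9.** Our class of distributions is much narrower than that of [5], and evenness is used in the proofs. We do not know whether $\ell$ can be removed from Theorem 1.5. Theorem 1.6 makes no claim about $d_{\rm sp}$.

### 1.4. Proof strategy

The likelihood ratio of the invariant statistics is an average over the orthogonal group. As in the usual second moment method for mixtures [15], its squared norm is an integral over the group. The integrand is a product with one positive definite factor for each block.

We first consider a single row of the data. The logarithm of its factor has a bounded Hessian and a small gradient. Second order concentration, in the manner of [6, 13], then bounds powers of this factor of order $N$.

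Next we show that the factor of a whole block is $1+O(1/N)$, whatever the size of the block. Up to $O(N^{-2})$, the deviation comes from one representation, the harmonic polynomials of degree four. This gives Theorem 1.4.

For Theorem 1.5 we use measure-preserving moves that change a few projections but keep their sum. They force a function of $H$ with a degree four component in one block to have comparable interactions with every block of similar size. Such components must therefore be small. This use of the Hoeffding decomposition is in the spirit of the projection inequalities for sums in [10, 17].

### 1.5. Notations and conventions

Constants $C,c>0$ may depend on $\tau$, and in lower bounds also on $\kappa$. We assume throughout that $N$ is large; for the upper bounds this only changes $C$. Error terms are uniform over the blocks.

We write $\mathbf e=\mathbf 1/\sqrt N$ and $J=I-\mathbf e\mathbf e^\top$, and $e_i$ for the standard basis vectors. The symbol $\|\cdot\|$ denotes a Hilbert space norm, which is the Hilbert–Schmidt norm for matrices and tensors. We write $\|\cdot\|_{\rm op}$ for the operator norm and $\|\cdot\|_r$ for an $L^r$ norm.

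### 1.6. Organization

Section 2 collects the tools. Sections 3 and 4 treat one row and one block. The three theorems are proved in Sections 5–7. The Appendix contains estimates for the entries of $P_t$.

## 2. Preliminaries

### 2.1. Positive definite functions

Let $\mathsf G=SO(\mathcal E)$, with Haar probability measure. If $\mathsf G$ acts orthogonally on a real Hilbert space, put
$$\Phi[g](O)=\langle g,Og\rangle,\qquad \bar g=\int Og\,dO .$$
The functions $\Phi[g]$ are the real continuous positive definite functions on $\mathsf G$. Write $A\preceq B$ if $B-A$ is positive definite. We use three standard facts.

* **(P1)** We have $\Phi[g\otimes g']=\Phi[g]\Phi[g']$ and $\int\Phi[g]=\|\bar g\|^2$. Hence $0\preceq A_i\preceq B_i$ implies $0\le\int\prod_iA_i\le\int\prod_iB_i$. In particular $\|A_1\|_r\le\|B_1\|_r$ for even $r$.
* **(P2)** The map $\Phi$ is additive over orthogonal invariant subspaces. Thus an equivariant orthogonal projection decreases $\Phi[g]$ in the order $\preceq$. Also, the Peter–Weyl components of a positive definite function are positive definite.
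* **(P3)** If $g$ lies in an irreducible subspace of dimension $D$, then $\|\Phi[g]\|_2=\|g\|^2/\sqrt D$.

### 2.2. Functional inequalities

Suppose that a probability density $e^{-W}$ satisfies $\operatorname{Ric}+\nabla^2W\ge\rho>0$. It then satisfies a logarithmic Sobolev inequality [3]. Lipschitz functions have Gaussian concentration, and for $r\ge2$,
$$\operatorname{Var}h\le\frac{\mathbb E|\nabla h|^2}\rho,\qquad \|h-\mathbb Eh\|_r\le C\sqrt{\frac r\rho}\,\|\nabla h\|_r,\qquad \mathbb Ee^{h-\mathbb Eh}\le\mathbb Ee^{|\nabla h|^2/\rho}.\tag{2.1}$$
The last two inequalities are from [1] and [7].

On $\mathsf G$ and $\mathsf G^k$, with the Hilbert–Schmidt metric, $\rho=(n-2)/4$. By hypercontractivity, an eigenfunction $h$ of $-\Delta$ with eigenvalue at most $bn$ satisfies
$$\|h\|_8\le C^b\|h\|_2 .\tag{2.2}$$
Matrix coefficients of the representation with highest weight $\lambda$ have eigenvalue $\frac12\sum_i\lambda_i(\lambda_i+n-2i)$.

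In Euclidean space, bounds $0<a\le\nabla^2W\le b$ pass to marginals. The lower bound follows from Prékopa's theorem and the upper bound from differentiation. If $\xi\in\mathbb R^n$ has such a density with $b\le2$, then
$$\mathbb Ee^{-s|\xi|^2}\le(1+s)^{-n/2},\qquad s\ge0.\tag{2.3}$$
Indeed, by the Cramér–Rao inequality the law tilted by $e^{-s|\xi|^2}$ has covariance at least $(2+2s)^{-1}I$. The logarithmic derivative of the left side is therefore at most $-n/(2+2s)$.

### 2.3. Harmonic analysis on the Grassmannian

Let $\mathrm{Gr}_q$ be the set of rank $q$ orthogonal projections in $\mathcal E$, with the uniform measure. Put $\hat q=\min(q,n-q)$. We use the following classical results [12, 16, 19].

First, $L^2(\mathrm{Gr}_q)=\bigoplus_\mu\mathcal V_\mu$, where $\mu$ runs over the partitions with at most $\hat q$ parts. The space $\mathcal V_\mu$ is absolutely irreducible with highest weight $2\mu$. The only exception is when $\mu$ has exactly $n/2$ parts. Then $\mathcal V_\mu$ has two constituents, whose highest weights differ in the sign of the last coordinate.

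Second, for $d<n/2$, the space $\mathrm{Sym}^d(\mathrm{Sym}^2\mathcal E)$ is the direct sum of the Schur modules of shape $2\mu$ with $|\mu|=d$. The traceless tensors in this Schur module form an irreducible space $\mathcal W_\mu$ of highest weight $2\mu$. Write $\Pi_\mu$ for the orthogonal projection onto $\mathcal W_\mu$, and $D_\mu\le n^{2d}$ for its dimension.

Third, for the $m\times m$ identity matrix $I_m$, the component of shape $2\mu$ of $I_m^{\otimes d}$ has squared norm
$$\frac{f^{2\mu}}{(2d-1)!!}\prod_{(i,j)\in\mu}(m+2j-i-1).\tag{2.4}$$
Here $f^{2\mu}\ge1$ counts standard tableaux. This is the value of the zonal polynomial $C_\mu$ at $I_m$.

**Lemma 2.1.** *If $P\in\mathrm{Gr}_q$, $1\le d=|\mu|<n/2$, and $\mu$ has at most $\hat q$ parts, then $\|\Pi_\mu P^{\otimes d}\|^2\ge(\hat q/8d^2)^d$.*

*Proof.* Choose orthonormal vectors $a_j\in\operatorname{ran}P$ and $b_j\in\ker P\cap\mathcal E$ for $j\le\hat q$. The vectors $z_j=(a_j+\mathrm ib_j)/\sqrt2$ span an isotropic subspace $\mathcal Z$ of the complexification. Every tensor over $\mathcal Z$ is thus traceless. The Hermitian projection of $P$ onto $\mathcal Z\otimes\mathcal Z$ is $\frac12\sum_jz_j\otimes z_j$. So $\|\Pi_\mu P^{\otimes d}\|^2$ is at least $4^{-d}$ times (2.4) with $m=\hat q$. Each factor in the product is at least $\hat q/d$. ∎

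Let $Z_\mu(P)$ be the unit vector in the direction of $\Pi_\mu P^{\otimes d}$. By Schur's lemma, the coordinates of $\sqrt{D_\mu}Z_\mu$ form an orthonormal basis of $\mathcal V_\mu$. If a random projection has density $g$, then the component of $g$ in $\mathcal V_\mu$ satisfies
$$g_\mu=D_\mu\langle\mathbb EZ_\mu,Z_\mu(\cdot)\rangle,\qquad \|\Phi[g_\mu]\|_2=\sqrt{D_\mu}\,\|\mathbb EZ_\mu\|^2 .\tag{2.5}$$

For $\mu=(2)$ we simply write $\mathcal V,\mathcal W,\Pi,Z,D$. The space $\mathcal W$ consists of the traceless symmetric 4-tensors, and $D=(1+o(1))N^4/24$. For symmetric matrices $A$ and $B$,
$$6\|\mathrm{Sym}(A\otimes B)\|^2=\|A\|^2\|B\|^2+\langle A,B\rangle^2+4\operatorname{Tr}A^2B^2 .$$
Among symmetric 4-tensors, the orthogonal complement of $\mathcal W$ consists of the tensors $\mathrm{Sym}(J\otimes A)$. Hence a symmetric 4-tensor $Q$, with contraction $\operatorname{tr}Q$, satisfies
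$$\|Q-\Pi Q\|^2\le6\|\operatorname{tr}Q\|^2/n .\tag{2.6}$$
Applying these two formulas to $Q=\mathrm{Sym}(B\otimes B)$ with $B=P-(q/n)J$, we obtain, for $q\le(1-\tau)N$,
$$\|\Pi P^{\otimes2}\|^2=\tfrac13q(q+2)(1-q/n)^2\big(1+O(1/N)\big).\tag{2.7}$$

## 3. Estimates for a single row

Let $x_a\in\mathbb R^N$ contain the samples of coordinate $a$. Let $f_a$ be the density of $Jx_a/|Jx_a|$ with respect to the uniform probability measure on the unit sphere of $\mathcal E$. Write $f_{a,d}$ for its spherical harmonic component of degree $d$, and put $\Phi_a=\Phi[f_a]$.

**Proposition 3.1.** *Under Assumption 1.3, $\int\Phi_a^m\le C$ for $0\le m\le8N/\tau$. Moreover, with $d_0=144$,*
$$\Big\|\sum_{d>d_0}\Phi[f_{a,d}]\Big\|_2\le CN^{-24}.$$

*Proof.* We drop the index $a$. The constants in Steps 1–3 are absolute.

*Step 1: regularity of $w=\log f$.* By Section 2.2, $\xi=Jx$ has a density $e^{v}$ relative to the standard Gaussian measure on $\mathcal E$, where $v$ is even and $\|\nabla^2v\|_{\rm op}\le\varepsilon$. In particular $|\nabla v(z)|\le\varepsilon|z|$.

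We have $f(u)=\mathbb Ee^{v(Ru)}$ with $R\sim\chi_n$. Let $\tilde{\mathbb E}$ refer to the law of $R$ tilted by $e^{v(Ru)}$. This law satisfies (2.1) with $\rho=1-\varepsilon$, and integration by parts gives $\tilde{\mathbb E}R^2\le n/(1-\varepsilon)$. Along a great circle of unit speed,
$$\dot w=\tilde{\mathbb E}[R\,\dot u\cdot\nabla v(Ru)],$$
$$\ddot w=\tilde{\mathbb E}\big[R^2\dot u^\top\nabla^2v(Ru)\dot u-Ru\cdot\nabla v(Ru)\big]+\widetilde{\operatorname{Var}}\big(R\,\dot u\cdot\nabla v(Ru)\big).$$
The function inside the variance has $R$-derivative at most $2\varepsilon R$ in absolute value. Therefore, on the sphere,
$$|\nabla w|\le2\varepsilon n,\qquad\|\nabla^2w\|_{\rm op}\le3\varepsilon n.\tag{3.1}$$
As a map into $\mathcal E$, the gradient $\nabla w$ has derivative of norm at most $5\varepsilon n$.

*Step 2: the Hessian of $F=\log\Phi$.* Fix $O\in\mathsf G$ and a skew-symmetric $A$ with $\|A\|=1$. Let $\mathbb E_O$ refer to the probability density proportional to $f(O^\top z)f(z)$ on the sphere. By (3.1), it satisfies (2.1) with $\rho=n/2$. It is even, so $z$ and $\nabla w(z)$ have mean zero. The Poincaré inequality, applied to each coordinate of $Az$ and of $A\nabla w$, gives
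$$\mathbb E_O|Az|^2\le2/n,\qquad\mathbb E_O|A\nabla w|^2\le C\varepsilon^2n .$$
Differentiating under the integral,
$$\frac{d^2}{ds^2}F(e^{sA}O)\Big|_{s=0}=\mathbb E_O\big[(\partial_{Az}\nabla w)\cdot Az-A\nabla w\cdot Az\big]+\operatorname{Var}_O(\nabla w\cdot Az).$$
The expectation is $O(\varepsilon)$. The function inside the variance has gradient at most $5\varepsilon n|Az|+|A\nabla w|$, so the variance is $O(\varepsilon^2)$. Thus $|\nabla F|$ is $C\varepsilon$-Lipschitz on $\mathsf G$.

*Step 3: the harmonic components.* Components of odd degree vanish. Let $h$ be a homogeneous harmonic polynomial on $\mathcal E$ of even degree $d$, with $2\le d\le n/2$. Then
$$\int hf=\mathbb E\big[h(Jx)|Jx|^{-d}\big],$$
and
$$|Jx|^{-d}=\frac1{\Gamma(d/2)}\int_0^\infty\!\!\int_{\mathbb R}s^{d/2-1}\sqrt{\frac{sN}\pi}\prod_{i=1}^Ne^{-s(x_i-b)^2}\,db\,ds .$$
So the law of $x$, weighted by $|Jx|^{-d}$, is a mixture of product probability measures $\nu^{\otimes N}$. By (2.3), its total mass is at most $\Gamma((n-d)/2)/\Gamma(n/2)\le(4/n)^{d/2}$.

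The potential of $\nu$ has second derivative within $\varepsilon$ of $1+2s$. The variance of $\nu$ therefore lies between $(1+2s\pm\varepsilon)^{-1}$, and in particular is at most $2$. After standardization, the potential has second derivative within $3\varepsilon$ of $1$. The log density relative to $\mathcal N(0,1)$ is then $c_0+c_1x+O(\varepsilon x^2)$, and $c_1=O(\varepsilon)$ because the mean is zero. For small $\varepsilon_0$, the density ratio thus has an orthonormal Hermite expansion $1+\sum_{i\ge3}\gamma_i\mathsf h_i$ with $\sum_i\gamma_i^2\le1$.

Put $j=\lfloor d/3\rfloor$. In the product of $N$ such ratios, a term of degree $d$ involves at most $j$ coordinates. The part of degree $d$ therefore vanishes for $d=2$. Otherwise its squared norm is at most $\sum_{i\le j}\binom Ni\le(eN/j)^j$.

The polynomial $h\circ J$ is harmonic and homogeneous, so it lies in the $d$-th Hermite chaos. It is unchanged by shifts along $\mathbf 1$, so the mean of $\nu$ is irrelevant. Its squared Gaussian norm is $n(n+2)\cdots(n+2d-2)\le(2n)^d$ times its squared norm on the sphere. By Cauchy–Schwarz,
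$$f_2=0,\qquad\|f_d\|^2\le16^d(eN/j)^j\quad(4\le d\le n/2).$$
The space of harmonics of degree $d\ge2$ has dimension at least $(n/d)^d$. By (P3),
$$\|\Phi[f_d]\|_2^2\le(C_1d/n)^{d/3},\qquad\|\Phi[f_4]\|_2^2\le Cn^{-2}.\tag{3.2}$$

We use (3.2) for $d\le\eta n$, where $\eta\le1/4$ is an absolute constant with $C_1\eta\le1/2$. For $d>\eta n$ the dimension is at least $2^{\eta n}$, since it increases with $d$. By (3.1), $f\le e^{2\pi\varepsilon n}$. Hence, for small $\varepsilon_0$,
$$\sum_{d>\eta n}d(d+n-2)\|\Phi[f_d]\|_2^2\le2^{-\eta n}\|f\|_2^2\|\nabla f\|_2^2\le Ce^{-cn}.$$
Summing over $d$ proves the second assertion of the proposition. It also gives
$$\|\Phi-1\|_2^2\le Cn^{-2},\qquad\int|\nabla\Phi|^2=\frac12\sum_dd(d+n-2)\|\Phi[f_d]\|_2^2\le\frac Cn .\tag{3.3}$$

*Step 4: high moments.* By (3.3) and Markov's inequality, the median of $|\nabla F|=|\nabla\Phi|/\Phi$ is at most $Cn^{-1/2}$. By Step 2 and Gaussian concentration, $|\nabla F|\le Cn^{-1/2}+Y$, where $Y\ge0$ exceeds $s$ with probability at most $Ce^{-cns^2/\varepsilon^2}$. These constants are absolute.

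Jensen's inequality gives $\int F\le0$. So (2.1) yields
$$\int\Phi^m\le\int\exp\Big(\frac{4m^2|\nabla F|^2}{n-2}\Big)\le e^{Cm^2/n^2}\int e^{Cm^2Y^2/n}.$$
The right side is bounded, because $m/n\le16/\tau$ and $m\varepsilon/n\le16\varepsilon_0$. ∎

Put $\Psi=\prod_{a=1}^p\Phi_a$. Hölder's inequality and Assumption 1.2 give
$$\|\Psi\|_8\le C.\tag{3.4}$$

## 4. Estimates for a single block

Let $g_t$ be the density of $P_t$ on $\mathrm{Gr}_{p_t}$. It is the conditional expectation of $\bigotimes_{a\in I_t}f_a$ given the span of the unit vectors. By (P2),
$$\Phi[g_t]\preceq\prod_{a\in I_t}\Phi_a\preceq\Psi.\tag{4.1}$$
Decompose $g_t=1+g_t^\circ+g_t^*$, where $g_t^\circ$ is the component in $\mathcal V$.

**Proposition 4.1.** *Under Assumptions 1.2 and 1.3,*
$$\|\Phi[g_t^\circ]\|_4\le CN^{-1},\qquad\|\Phi[g_t^*]\|_4\le CN^{-2}.$$

Write $q=p_t$, $y=q/n$, $P=P_t$ and $B=B_t=P-yJ$. Exchangeability of the samples gives $\mathbb EB=0$. The next lemma is proved in the Appendix.

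**Lemma 4.2.** *Under Assumptions 1.2 and 1.3, the following hold.*

*(i) For $2\le r\le\sqrt N$, we have $\|B_{ij}\|_r\le Cr\sqrt q/N$.*

*(ii) If some index occurs an odd number of times among $i_1,\dots,i_6$, then*
$$|\mathbb EB_{i_1i_2}B_{i_3i_4}B_{i_5i_6}|\le CN^{-1/2}(\sqrt q/N)^3 .$$

*(iii) We have*
$$\delta_t:=\sum_i(\mathbb EP_{ii}^2-\mathbb E_0P_{ii}^2)=y\big((1-y)^2\bar\kappa_t+o(1)\big).$$

*Proof of Proposition 4.1.* Write $g=g_t$ and $M=\lceil2\log_2N\rceil$.

*High degrees.* Write $\Phi_a=1+\alpha_a+\beta_a$, where $\beta_a=\sum_{d>d_0}\Phi[f_{a,d}]$. Then $\alpha_a$ is a polynomial in $O$ of degree at most $d_0$. By Proposition 3.1 and (P1),
$$\|\beta_a\|_8^8\le\|\beta_a\|_2\|\Phi_a\|_{14}^7\le CN^{-24}.$$
Expand $\Psi=\Psi'+\Psi''$, where $\Psi'$ collects the products of at most $M$ factors $\alpha_a$ and no factor $\beta_a$. Since $1+2\alpha_a\preceq\Phi_a^2$,
$$0\preceq\Psi''\preceq\Psi\sum_a\beta_a+2^{-M}\Psi^2 .$$
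By (3.4), $\|\Psi''\|_4\le CN^{-2}$.

The polynomial $\Psi'$ has degree at most $d_0M$. It therefore involves only highest weights of $\ell^1$ norm at most $d_0M$. Projecting (4.1) onto the other Peter–Weyl components gives
$$0\preceq\sum_{2|\mu|>d_0M}\Phi[g_\mu]\preceq\Psi'' .$$
These components thus contribute $O(N^{-2})$ in $L^4$.

*Low degrees.* Let $1\le d=|\mu|\le d_0M/2$ and $K=\mathbb EB^{\otimes d}$. The projection $\Pi_\mu$ annihilates every tensor with a factor $J$, so $\Pi_\mu\mathbb EP^{\otimes d}=\Pi_\mu K$.

By exchangeability, an entry of $K$ depends only on which of its $2d$ indices coincide. Möbius inversion on set partitions $\pi$ of $\{1,\dots,2d\}$, followed by an application of $J^{\otimes2d}$, gives
$$K=\sum_\pi c_\pi\bigotimes_{b\in\pi}\Big(\sum_{i=1}^N(Je_i)^{\otimes b}\Big).\tag{4.2}$$
Here $c_\pi$ is a combination of the entries of $K$ whose coincidence patterns refine $\pi$. The absolute values of the coefficients sum to at most $(Cd)^{Cd}$. By Lemma 4.2(i),
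$$|c_\pi|\le(Cd)^{Cd}(\sqrt q/N)^d .$$

A singleton in $\pi$ gives the factor $0$, and a pair gives the factor $J$. Only partitions whose parts all have size at least three survive $\Pi_\mu$. Each such part gives a tensor of squared norm $\sum_{i,j}J_{ij}^{|b|}\le2N$. Thus
$$\|\Pi_\mu K\|^2\le(Cd)^{Cd}(q/N^2)^dN^{\lfloor2d/3\rfloor}.$$
Since $\hat q\ge cq$, Lemma 2.1, (2.5) and (2.2) yield
$$\|\Phi[g_\mu]\|_4\le(Cd)^{Cd}N^{-\lceil d/3\rceil}.\tag{4.3}$$
There are at most $2^d$ partitions $\mu$ of $d$, and $d=O(\log N)$. The sum of (4.3) over $d\ge4$ is therefore $O(N^{-2})$. Three cases remain.

* For $d=1$, we have $K=0$.
* For $d=2$, only the partition with one part survives. Its tensor is fully symmetric, so only $\mu=(2)$ contributes. For this component (4.3) gives $O(N^{-1})$.
* For $d=3$, either $\pi$ has one part or it consists of two triples. In the second case every refinement of $\pi$ has an odd part, so Lemma 4.2(ii) gains a factor $N^{-1/2}$ in $c_\pi$. Hence $\|\Pi_\mu K\|^2\le CN(q/N^2)^3$, and (4.3) improves to $O(N^{-2})$. ∎

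We also need the degree four component explicitly. The contraction of $\sum_i(Je_i)^{\otimes4}$ is $(n/N)J$, so its traceless part is
$$\Theta=\sum_i(Je_i)^{\otimes4}-\frac{3n}{N(n+2)}\mathrm{Sym}(J\otimes J),\qquad\|\Theta\|^2=N+O(1).$$
By (4.2), $\mathbb EB_t^{\otimes2}$ is a multiple of $\Theta$ plus an $O(\mathcal E)$-invariant tensor. Averaging over the group shows that the invariant tensor is $\mathbb E_0B_t^{\otimes2}$. Pairing with $\Theta$ identifies the multiple:
$$\mathbb EB_t^{\otimes2}=\mathbb E_0B_t^{\otimes2}+\delta_t\,\Theta/\|\Theta\|^2 .\tag{4.4}$$

## 5. Invariant statistics: proof of Theorem 1.4

In this section and the next, norms of statistics are taken under $\mathbb P_0$. The density of $\mathbb P$ with respect to $\mathbb P_0$ is $\psi=\bigotimes_tg_t$. Let $L$ be its average over $O(\mathcal E)$, so that $d_{\rm inv}=\frac12\|L-1\|_1$. Note that $L$ is an orthogonal projection of $\bar\psi$.

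*Proof of (i).* Put $\phi_t=\Phi[g_t-1]$. By Proposition 4.1, $\|\phi_t\|_4\le C/N$. Since $\mathsf G$ acts transitively on each Grassmannian, $\int\phi_t=0$. By (P1), (4.1) and (3.4),
$$\|L-1\|_2^2\le\int\prod_t(1+\phi_t)-1\le\sum_{s<t}\int\phi_s\phi_t\Psi\le C\frac{k^2}{N^2}.\tag{5.1}$$
This proves (i). ∎

*Proof of (ii).* Define the invariant statistics
$$\chi_{st}=\sqrt D\,\langle Z(P_s),Z(P_t)\rangle,\qquad S=\sum_{s<t}a_{st}\chi_{st},\qquad a_{st}=\mathbb E\chi_{st}.$$
Under $\mathbb P_0$, the vector $Z(P_t)$ is centred with covariance $I/D$. So the $\chi_{st}$ are centred and orthonormal. Put $\sigma^2=\sum_{s<t}a_{st}^2$. Then $\mathbb ES=\sigma^2$ and $\|S\|_2=\sigma$. Lifted to $\mathsf G^k$, the function $S$ is an eigenfunction with eigenvalue $O(n)$. Hence $\|S\|_4\le C\sigma$ by (2.2).

From (4.4), (2.7) and Lemma 4.2(iii),
$$a_{st}=\frac{\sqrt{3/8}}N\big(b_sb_t+o(1)\big),\qquad b_t=\bar\kappa_t\Big(1-\frac{p_t}n\Big)\sqrt{\frac{p_t}{p_t+2}}.\tag{5.2}$$
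Under the hypothesis of (ii), this gives $\sigma\ge ck/N$. By Hölder's inequality,
$$\sigma^2=\mathbb E_0[(L-1)S]\le\|L-1\|_1^{1/2}\|L-1\|_2^{1/2}\|S\|_4 .\tag{5.3}$$
Together with (5.1), we get $\|L-1\|_1\ge c\sigma^2N/k\ge ck/N$. ∎

*Proof of (iii).* By (2.5) and Schur orthogonality, the group average of $g_s^\circ\otimes g_t^\circ$ is $a_{st}\chi_{st}$. Any other nonconstant term of $\bar\psi$ either involves at least three blocks, or involves two blocks and a factor $g_t^*$. Thus
$$\|L-1-S\|_2^2\le\sum_{s<t<u}\int\phi_s\phi_t\phi_u\Psi+\sum_{s\ne t}\int\phi_s\Phi[g_t^*]\le C\frac{k^3}{N^3}.$$
Therefore $d_{\rm inv}=\frac12\mathbb E_0|S|+o(k/N)$.

We claim that $\frac12\mathbb E_0|S|=\sigma/\sqrt{2\pi}+o(k/N)$. This is trivial along subsequences with $\sigma=o(k/N)$, so assume $\sigma\ge ck/N$. Each $\chi_{st}$ is centred conditionally on either argument. By de Jong's theorem [14], $S/\sigma\Rightarrow\mathcal N(0,1)$ provided that
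$$\max_s\sum_{t\ne s}a_{st}^2=o(\sigma^2),\qquad\mathbb E_0S^4=(3+o(1))\sigma^4 .$$
The first condition follows from $a_{st}=O(1/N)$.

For the second, expand $S^4$ over multigraphs with four edges. Those with a vertex of degree one contribute zero. Those on at most three vertices contribute $O(k^3/N^4)$, since $\|\chi_{st}\|_4\le C$. Pairs of disjoint double edges contribute $3\sigma^4+O(k^3/N^4)$. The product of the $\chi_{st}$ around a four-cycle has mean $1/D$, so four-cycles contribute $O(k^4N^{-4}/D)$. The second condition follows, and uniform integrability proves the claim.

Finally, (5.2) and $k\to\infty$ give $\sigma=\frac{\sqrt3}{4N}\sum_tb_t^2+o(k/N)$. Dropping the factors $1-p_t/n$ changes this by $O(1/N)$. ∎

## 6. Spectral statistics: proof of Theorem 1.5

### 6.1. An inequality for three blocks

Fix a small absolute constant $\eta_1>0$. Divide the blocks into *classes* as follows. Each block with $p_t>\eta_1n$ is a class by itself. The other blocks are grouped by the interval $[2^j,2^{j+1})$ that contains $p_t$. Let $m_t$ be the number of blocks in the class of $t$. Then
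$$\sum_t1/m_t\le\ell+C.\tag{6.1}$$

For a function $F$ of independent uniform projections, write $F=\sum_AF_A$ for its Hoeffding decomposition. Let $F_t^\circ$ be the component of $F_{\{t\}}$ in $\mathcal V$.

**Lemma 6.1.** *Suppose that blocks $1,2,3$ belong to one class, and that $F\in L^2(\mathbb P_0)$ is a function of $P_1+P_2+P_3$. Then*
$$\|F_1^\circ\|^2\le C\big(\|F_{\{1,2\}}\|^2+\|F_{\{1,3\}}\|^2+\|F_{\{1,2,3\}}\|^2\big).$$

*Proof.* Call a measurable map $\mathbf P=(P_t)\mapsto\mathbf P'=(P_t')$ a *move* if it commutes with $O(\mathcal E)$, sends each configuration to a simultaneous conjugate of itself, and preserves the sum. A move preserves $\mathbb P_0$. Indeed, for Haar distributed $O\in O(\mathcal E)$ and fixed $\mathbf P$, the configuration $(O\mathbf P)'=O\mathbf P'$ has the same law as $O\mathbf P$.

The operator $Rh=h(\mathbf P)-h(\mathbf P')$ is therefore equivariant and has norm at most $2$. It annihilates constants and every function of the sum. Write $F_t^\circ=\langle\mathsf T_t,Z(P_t)\rangle$ with $\mathsf T_t\in\mathcal W$, so that $\|F_t^\circ\|^2=\|\mathsf T_t\|^2/D$. Put
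$$\Delta_t=Z(P_t)-Z(P_t'),\qquad\Gamma_{st}=\mathbb E_0\langle\Delta_s,\Delta_t\rangle .$$
Project the identity $RF=0$ onto the isotypic component of $\mathcal W$. By Schur's lemma,
$$\frac1D\sum_{s,t}\Gamma_{st}\langle\mathsf T_s,\mathsf T_t\rangle=\Big\|R\sum_tF_t^\circ\Big\|^2\le4\sum_{|A|\ge2}\|F_A\|^2 .\tag{6.2}$$

We also note a consequence of (2.6). If a symmetric 4-tensor $Q$ is supported on a subspace of dimension at most $3\eta_1n$, then $\|\operatorname{tr}Q\|^2\le3\eta_1n\|Q\|^2$. For small $\eta_1$, it follows that
$$\|\Pi Q\|\ge\|Q\|/2.\tag{6.3}$$

*Case 1: the ranks are at least two.* We apply (6.2) to the two blocks $1,2$ and to $\mathbb E_0[F\mid P_1,P_2]$, which is a function of $P_1+P_2$. It suffices to find a move with $\Gamma\ge cI$.

Choose orthonormal bases $(a_i)$ and $(b_i)$ of the two ranges such that $a_i\cdot b_{i'}=c_i\delta_{ii'}$ and $c_1>c_2>\dots>0$. This is possible almost surely. Let $j=\lfloor\min(p_1,p_2)/2\rfloor$, so that $2j\le p_1,p_2\le6j$. Put
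$$A_1=\sum_{i\le j}a_ia_i^\top,\qquad A_2=\sum_{i\le j}b_ib_i^\top,\qquad C_t=P_t-A_t .$$
Define $P_1'=A_2+C_1$ and $P_2'=A_1+C_2$. This is a move. It is conjugation by the orthogonal map that exchanges $a_i$ and $b_i$ for $i\le j$ and fixes the orthogonal complement of their span $\mathcal X$.

For real $\theta_1,\theta_2$, consider
$$Q=\mathrm{Sym}\sum_{t=1}^2\theta_t\big(P_t^{\otimes2}-P_t'^{\otimes2}\big)=\mathrm{Sym}\Big[(A_1-A_2)\otimes\big((\theta_1-\theta_2)(A_1+A_2)+2\theta_1C_1-2\theta_2C_2\big)\Big].$$
Its component in $\mathcal X^{\otimes2}\otimes(\mathcal X^\perp)^{\otimes2}$ is $\frac13(A_1-A_2)\otimes(\theta_1C_1-\theta_2C_2)$.

For small $\eta_1$, the standard bounds on singular values of Gaussian matrices give $c_1\le1/2$ with probability at least $1/2$. On this event,
$$\|A_1-A_2\|^2\ge\tfrac32j,\qquad\|\theta_1C_1-\theta_2C_2\|^2\ge\tfrac34j(\theta_1^2+\theta_2^2).$$
By (6.3), $\mathbb E_0\|\Pi Q\|^2\ge cj^2(\theta_1^2+\theta_2^2)$. Since $\|\Pi P_t^{\otimes2}\|\le p_t\le6j$, this shows that $\Gamma\ge cI$.

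*Case 2: the ranks equal one.* Now $F$ is symmetric in the three blocks. Hence $\mathsf T_1=\mathsf T_2=\mathsf T_3$ and $\|F_{\{2,3\}}\|=\|F_{\{1,2\}}\|$. It suffices to find a move with $\mathbb E_0\|\Delta_1+\Delta_2+\Delta_3\|^2\ge c$.

Write $P_t=u_tu_t^\top$ with independent uniform unit vectors $u_t$. Let $v$ be a unit top eigenvector of $P_1+P_2+P_3$, and conjugate by $I-2vv^\top$. This is a move. Denote the image of $u_t$ by $u_t'$.

The three numbers $\sqrt n\,u_s\cdot u_t$ converge jointly to independent standard Gaussians. With probability bounded below, they all lie in a given small neighbourhood of $1$. On this event $v$ is close to $\pm(u_1+u_2+u_3)/\sqrt3$. The vector $(u_1\cdot u_t')_{t\le3}$ is then close to $(\frac13,-\frac23,-\frac23)$.

For $Q=\sum_t(u_t^{\otimes4}-u_t'^{\otimes4})$, it follows that $\langle Q,u_1^{\otimes4}\rangle$ is close to $1-\frac{33}{81}$. So $\|Q\|\ge1/2$ on this event, and (6.3) completes the proof. ∎

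### 6.2. The upper bound

In each variable $P_t$, split $L^2$ into the constants, the space $\mathcal V$, and the remainder. Label these parts $0,1,2$. Every $F\in L^2(\mathbb P_0)$ then has an orthogonal decomposition $F=\sum_\omega F_\omega$, with $\omega\in\{0,1,2\}^k$. Let $|\omega|$ be the number of nonzero labels, and put
$$\lambda_t(\omega)=m_t\mathbf 1\{\omega_t=1\}+\mathbf 1\{\omega_t=2\}.$$

Let $F$ be a function of the eigenvalues of $H$. Fix $s\ne t$, a number $b\in\{3,4\}$, and a function $w\ge0$ of $\omega_s$ that vanishes when $\omega_s=0$. We claim that
$$\sum_{\omega\ne0}\frac{w\,\lambda_t}{|\omega|^b}\|F_\omega\|^2\le C\sum_{\omega:\,\omega_t\ne0}\frac w{|\omega|^{b-1}}\|F_\omega\|^2 .\tag{6.4}$$

Terms with $\lambda_t\le4|\omega|$ are bounded directly. In any other term, $\omega_t=1$ and $m_t>4|\omega|$. The class of $t$ then contains at least $m_t^2/4$ ordered pairs of distinct blocks $u,u'$ with $\omega_u=\omega_{u'}=0$. If $w\ne0$, neither of them is $s$.

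For such a pair, project $F$ according to $\omega$ in all variables except $t,u,u'$. For fixed values of those other variables, the result is a function of $P_t+P_u+P_{u'}$. Lemma 6.1 gives
$$\|F_\omega\|^2\le C\sum_{\omega'}\|F_{\omega'}\|^2 .$$
Here $\omega'$ agrees with $\omega$ outside $\{t,u,u'\}$, has $\omega'_t\ne0$, and has $(\omega'_u,\omega'_{u'})\ne(0,0)$. In particular $|\omega|\le|\omega'|\le3|\omega|$, and $w$ is unchanged.

Average this inequality over the pairs and multiply by $m_t$. Each term then has coefficient $O(1/m_t)$. The data $(\omega',u,u')$ determine $\omega$, and a given $\omega'$ arises from at most $2|\omega'|m_t$ pairs. This proves (6.4).

Apply (6.4) first in $t$, with $w=\lambda_s$ and $b=4$. Apply it next in $s$, with $w=\mathbf 1\{\omega_t\ne0\}$ and $b=3$. Summing over $s<t$ gives
$$\sum_{|\omega|\ge2}\frac{\Lambda(\omega)}{|\omega|^4}\|F_\omega\|^2\le C\|F\|^2,\qquad\Lambda=\sum_{s<t}\lambda_s\lambda_t .\tag{6.5}$$

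Let $\Lambda'(\omega)$ be the sum of $(\lambda_s\lambda_t)^{-1}$ over pairs $s<t$ with nonzero labels. By Cauchy–Schwarz, $\Lambda\Lambda'\ge|\omega|^4/16$ for $|\omega|\ge2$. Since $F$ is invariant and $\overline{\psi_\omega}=0$ for $|\omega|=1$, (6.5) yields
$$|\mathbb EF-\mathbb E_0F|^2=\Big|\sum_{|\omega|\ge2}\langle F_\omega,\overline{\psi_\omega}\rangle\Big|^2\le C\|F\|^2\sum_{|\omega|\ge2}\Lambda'(\omega)\|\overline{\psi_\omega}\|^2 .$$

Put $\tilde\phi_t=\Phi[g_t^\circ]/m_t+\Phi[g_t^*]$. By (P1), the last sum equals
$$\sum_{s<t}\int\tilde\phi_s\tilde\phi_t\prod_{u\ne s,t}\Phi[g_u]\le\|\Psi\|_2\Big(\sum_t\|\tilde\phi_t\|_4\Big)^2\le C\Big(\frac\ell N+\frac k{N^2}\Big)^2 .$$
The last step uses Proposition 4.1 and (6.1). Let $L_{\rm sp}$ be the likelihood ratio of the eigenvalues. Since $k\le N/\tau$, duality gives
$$\|L_{\rm sp}-1\|_2\le C\ell/N .\tag{6.6}$$
This proves Theorem 1.5(i). ∎

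### 6.3. The lower bound

Let $A=\sum_{s<t}\operatorname{Tr}B_sB_t$. It differs from $\frac12\operatorname{Tr}H^2$ by a constant, so it is a spectral statistic. Since $\mathbb EB_t=\mathbb E_0B_t=0$, its summands are uncorrelated under both laws. By (4.4) and Lemma 4.2(iii),
$$\mathbb EA^2-\mathbb E_0A^2=\sum_{s<t}\frac{\delta_s\delta_t}{\|\Theta\|^2}\ge\frac c{N^3}\sum_{s<t}p_sp_t\ge\frac cN .$$
Here we used $2\sum_{s<t}p_sp_t\ge p(p-p_{\max})\ge\tau^2N^2$.

Schur's lemma on traceless symmetric matrices gives $\mathbb E_0(\operatorname{Tr}B_sB_t)^2\le Cp_sp_t/N^2$. Thus $\|A\|_2\le C$, and $\|A^2\|_4\le C$ by (2.2). As in (5.3),
$$c/N\le C\|L_{\rm sp}-1\|_1^{1/2}\|L_{\rm sp}-1\|_2^{1/2}.$$
Together with (6.6), this proves Theorem 1.5(ii). ∎

## 7. A non-universal example: proof of Theorem 1.6

By Gauss–Hermite quadrature, there is a symmetric random variable $\xi$, taking a finite number $s$ of values, whose first $m$ moments are Gaussian. Let $\gamma\sim\mathcal N(0,1)$ be independent of $\xi$. We take the law of $\sqrt{1-\vartheta^2}\,\xi+\vartheta\gamma$, where $\vartheta\in(0,1/2)$ is a small constant. It has the required moments and regularity. The constants below do not depend on $\vartheta$.

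Let $q=\lfloor2N/9\rfloor$, and write the data of block $t$ as $\sqrt{1-\vartheta^2}\,\Xi_t+\vartheta G_t$. By the Bai–Yin theorem [2] and the law of large numbers,
$$s_{\min}(\Xi_tJ)\ge s_{\min}(\Xi_t)-|\Xi_t\mathbf e|=\big(1-2\sqrt{2/9}+o_{\mathbb P}(1)\big)\sqrt N .$$
The constant is positive. Let $Q_t$ be the projection onto the row space of $\Xi_tJ$. We have
$$\sqrt{1-\vartheta^2}\,\Xi_t(J-P_t)=-\vartheta G_t(J-P_t).$$
So, with probability tending to one, $Q_t$ has rank $q$ and $\|P_t-Q_t\|_{\rm op}\le C_2\vartheta$ for all $t$.

There are at most $s^{3qN}$ possible triples $(Q_1,Q_2,Q_3)$ of rank $q$. Let $\mathcal A$ be the event that
$$\max_t\|P_t-OQ_tO^\top\|_{\rm op}\le C_2\vartheta$$
for one of these triples and some $O\in O(\mathcal E)$. This event is invariant, and $\mathbb P(\mathcal A)\to1$.

Under $\mathbb P_0$, represent $P_t$ as the projection onto the row space of a $q\times n$ Gaussian matrix $G$. The event $\|G\|_{\rm op}\le3\sqrt n$ is independent of $P_t$ and has probability at least $1/2$. On it, $\|P_t-Q\|_{\rm op}\le\delta$ implies $\|G(I-Q)\|^2\le9\delta^2nq$. For a fixed rank $q$ projection $Q$, the left side is chi-square with $q(n-q)$ degrees of freedom. Hence
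$$\mathbb P_0(\|P_t-Q\|_{\rm op}\le\delta)\le2(C\delta)^{q(n-q)} .$$

Exponentiating a net of skew-symmetric matrices gives a $\vartheta$-net of $O(\mathcal E)$, in operator norm, with at most $2(C/\vartheta)^{n^2/2}$ points. A union bound now gives
$$\mathbb P_0(\mathcal A)\le(Cs)^{CN^2}\vartheta^{\,3q(n-q)-n^2/2}=(Cs)^{CN^2}\vartheta^{(1/54+o(1))N^2}.$$
This tends to zero if $\vartheta$ is small enough. ∎

## Appendix. Proof of Lemma 4.2

Scaling the rows does not change $P$, so we give them unit variance. Their potentials then have second derivatives in $[1/2,2]$. Let $Y$ be the $q\times N$ matrix of the block, and let $X=YJ$.

**The smallest singular value.** For a unit vector $a\in\mathbb R^q$, the vector $X^\top a$ is a marginal of $X$. By (2.3) with $s=\delta^{-2}$,
$$\mathbb P(|X^\top a|\le2\delta\sqrt n)\le(e^4\delta)^n .$$
Gaussian concentration and a net give $\mathbb P(\|X\|_{\rm op}>R\sqrt n)\le e^{-cR^2n}$ for large $R$. Taking a $\delta/R$-net of the unit sphere in $\mathbb R^q$, we get
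$$\mathbb P(s_{\min}(X)\le\delta\sqrt n)\le(3R/\delta)^q(e^4\delta)^n+e^{-cR^2n}.$$
Choose $R=\delta^{-\tau/4}$, and recall that $q\le(1-\tau/2)n$. For small $\delta$ the right side is at most $(C\delta)^{cn}$. Therefore
$$\|1/s_{\min}(X)\|_r\le CN^{-1/2}\qquad\text{for }r\le cN.\tag{A.1}$$
This bound also justifies, by a cutoff, the use of (2.1) for the functions below, which are smooth only where $X$ has full rank.

**Proof of (i).** Differentiating $P=X^\top(XX^\top)^{-1}X$ gives
$$|\nabla P_{ij}|\le\frac{\sqrt{P_{ii}}+\sqrt{P_{jj}}}{s_{\min}(X)} .$$
By (2.1), (A.1) and exchangeability,
$$\|B_{ij}\|_r\le C\sqrt{r/N}\,\big(y+\|B_{11}\|_r\big)^{1/2}.$$
Taking $i=j=1$ shows that $y+\|B_{11}\|_r\le Crq/N$. Substituting this back proves (i).

**Proof of (ii).** Here $O(\cdot)$ refers to every fixed $L^r$ norm. Let $P^0$ project onto the row space of $Y$, and put $w=(I-P^0)\mathbf e$. The projection onto the span of $\mathbf e$ and the rows of $Y$ can be written in two ways:
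$$P+\mathbf e\mathbf e^\top=P^0+ww^\top/|w|^2 .\tag{A.2}$$
Since $YY^\top=XX^\top+(Y\mathbf e)(Y\mathbf e)^\top$, (A.1) gives
$$|w|^{-2}=1+(Y\mathbf e)^\top(XX^\top)^{-1}Y\mathbf e=1+O(y).$$

By (A.2) and the proof of (i), $P^0_{ii}\le P_{ii}+1/N=O(y)$. The law of $P^0$ is invariant under conjugation by diagonal sign matrices, and $\sum_j(P^0_{ij})^2=P^0_{ii}$. Khintchine's inequality thus gives $\sum_jP^0_{ij}=O(\sqrt y)$. Hence $w_i=N^{-1/2}(1+O(\sqrt y))$, and (A.2) yields
$$B_{ij}=(P^0-yI)_{ij}+O(\sqrt q\,N^{-3/2}).$$
By sign invariance, the moment in (ii) vanishes when $B$ is replaced by $P^0-yI$. Part (i) and Hölder's inequality finish the proof.

**Proof of (iii).** Let $\mathbf x$ be the first column of $Y$. Let $\bar{\mathbf x}$ be the mean of the other columns, and let $A$ be the inverse of their centred scatter matrix. The rank one update formula gives
$$P_{11}=\frac nN\,\frac\zeta{1+\zeta},\qquad\zeta=\frac nN(\mathbf x-\bar{\mathbf x})^\top A(\mathbf x-\bar{\mathbf x}).$$
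By (A.1) for $N-1$ samples, $\|A\|_{\rm op}=O(1/N)$. Also $|\bar{\mathbf x}|=O(\sqrt y)$ and $|\nabla\operatorname{Tr}A|^2=4\operatorname{Tr}A^3$. Applying (2.1) to $\operatorname{Tr}A$, we obtain
$$\frac Nn\zeta=\mathbb E\operatorname{Tr}A+Q+O(\sqrt q\,N^{-3/2}),\qquad Q=\mathbf x^\top A\mathbf x-\operatorname{Tr}A=O(\sqrt q/N).$$

The number $1/A_{aa}$ is the squared distance, in $\mathbb R^{N-1}$, from row $a$ to the span of $\mathbf 1$ and the other rows. It has mean $n-q$ and variance $O(N)$. Together with the bound on $\|A\|_{\rm op}$, this gives
$$\mathbb EA_{aa}^2=\frac{1+o(1)}{(n-q)^2},\qquad\mathbb E\operatorname{Tr}A=\frac y{1-y}+o(1).$$
The function $\zeta/(1+\zeta)$ has a bounded second derivative on $[0,\infty)$. Taylor's formula therefore yields
$$\operatorname{Var}P_{11}=(1-y)^4\Big(2\,\mathbb E\operatorname{Tr}A^2+\sum_{a\in I_t}\kappa_a\mathbb EA_{aa}^2\Big)+o(q/N^2).\tag{A.3}$$

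Along any sequence on which $y$ converges, $N^2q^{-1}\mathbb E\operatorname{Tr}A^2$ has the same limit as for Gaussian data. If $y\to0$, this follows from $\|NA-I\|_{\rm op}\to0$ in probability. Otherwise it follows from the Marchenko–Pastur theorem for independent entries under Lindeberg's condition [2], since centring is a rank one perturbation. In both cases (A.1) supplies uniform integrability.

Subtract from (A.3) its Gaussian counterpart and multiply by $N$. Since $\mathbb EP_{11}=\mathbb E_0P_{11}$, this proves (iii). ∎
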